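# Which Nearest Neighbor Smoothers Can Be Boosted?

Claude

*Autonomous unpublished manuscript*

**Abstract.** $L_2$ Boosting corrects the bias of a linear smoother by repeatedly smoothing its residuals. For kernel smoothers, a positive definite kernel keeps this iteration stable on every design. We ask which rank weights do the same for nearest neighbor smoothers. We show that, among nonincreasing weights, universal consistency is compatible with stability on every design if and only if the covariate is one-dimensional. On the line, triangular, Gaussian and bagging weights all fail, but a power law mixture of $K$-nearest neighbor smoothers succeeds. In dimension two or more, every consistent sequence of weights has, for all large sample sizes, a design on which Boosting diverges at an exponential rate bounded below by an absolute constant.

## 1. Introduction

In nonparametric regression one observes pairs $(X_i,Y_i)\in\mathbb R^d\times\mathbb R$ with
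$$Y_i=m(X_i)+\varepsilon_i,\qquad i=1,\dots,n,$$
where the errors are independent and centered, with variance $\sigma^2$. A linear smoother estimates the vector $m=(m(X_1),\dots,m(X_n))^t$ by $SY$, for a matrix $S$ that depends only on the design. Its bias can be estimated by smoothing the residuals, as in the twicing of Tukey (1977). Repeating this correction with a convergence factor $\mu\in(0,1]$ gives
$$\widehat m_k=[I-(I-\mu S)^k]Y. \tag{1.1}$$
These are the $L_2$ Boosting iterates of Friedman (2001) and Bühlmann and Yu (2003).

Cornillon, Hengartner and Matzner-Løber (2008) developed this interpretation of Boosting and observed that some common smoothers make (1.1) explode. For Nadaraya–Watson smoothers they identified the cause. A positive definite kernel gives a spectrum in $[0,1]$ on every design, a fact due to Di Marzio and Taylor (2008), while other kernels produce negative eigenvalues. The uniform kernel can therefore be repaired by passing to a triangular or Gaussian one. For the $K$-nearest neighbor smoother, they showed that $I-S$ has a singular value above one, displayed a divergent example, and advised against boosting it.

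The $K$-nearest neighbor smoother is the rank analogue of the uniform kernel, and it is natural to look for the same repair. *Is there a way of weighting neighbors by rank that gives a consistent smoother and can be boosted on every design?*

We have not found this question in the literature. Rank weights have been studied for consistency (Stone, 1977), in connection with bagging (Hall and Samworth, 2005) and for optimal risk (Samworth, 2012). Later work on (1.1) treats kernel smoothers (Park, Lee and Ha, 2009), multivariate kernels and splines (Cornillon, Hengartner and Matzner-Løber, 2011), and the limit $\mu\to0$ (Dombry and Esstafa, 2021). The spectral arguments for kernels and splines rest on a symmetry that the nearest neighbor relation lacks.

Section 2 introduces weighted nearest neighbor smoothers. In Section 3 we show that the obvious repair fails. Even on the line, every bounded weight profile leads to divergence, whether or not it is positive definite.

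In Section 4 we construct weights that work on the line. They average the $K$-nearest neighbor smoothers over many scales of $K$. The resulting smoother is universally consistent, and Boosting converges on every design.

Section 5 contains the main negative result. In dimension $d\ge2$, no universally consistent sequence of nonincreasing weights is stable on every design, whatever the convergence factor. Section 6 discusses what remains open. All proofs are in the Appendix.

## 2. Recursive bias estimation with nearest neighbors

### 2.1. Weighted nearest neighbor smoothers

A *design* is a set of $n$ points of $\mathbb R^d$ without ties: for each $i$, the Euclidean distances $|X_i-X_j|$ are distinct. Let $r_i(j)$ be the number of design points closer to $X_i$ than $X_j$ is, so that $r_i(i)=0$. Throughout, *weights* are numbers
$$w_0\ge w_1\ge\dots\ge w_{n-1}\ge0,\qquad \sum_r w_r=1,$$
with $w_r=0$ for $r\ge n$. The smoothing matrix is $S_{ij}=w_{r_i(j)}$.

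Write $A_j$ for the matrix of the $j$-nearest neighbor smoother, so that $A_1=I$. Then
$$S=\sum_{j\ge1}\pi_jA_j,\qquad \pi_j=j(w_{j-1}-w_j),\qquad w_r=\sum_{j>r}\frac{\pi_j}{j},$$
and $\pi$ is a probability vector. Our smoothers are thus exactly the mixtures of ordinary nearest neighbor smoothers. For integers $u$, put
$$P(u)=\sum_{j\le u}\pi_j,\qquad G(u)=\sum_{r<u}w_r=\sum_j\pi_j\min(1,u/j).$$

A sequence of weights indexed by $n$ gives a universally consistent regression estimator if and only if
$$w_0\to0\quad\text{and}\quad\sum_{r\ge\epsilon n}w_r\to0\ \text{ for every }\epsilon>0. \tag{2.1}$$
See Stone (1977) and Biau and Devroye (2015, Chapter 10).

### 2.2. Boostable weights

We call weights *boostable in dimension $d$* if the sequence (1.1), with $\mu=1$, is bounded for every design in $\mathbb R^d$ and every $Y$.

A negative eigenvalue rules this out for every $\mu$. Indeed, if $v^tS=\lambda v^t$ with $\lambda<0$, then
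$$v^t(Y-\widehat m_k)=(1+\mu|\lambda|)^k\,v^tY,$$
and the iterates diverge for all $Y$ outside a hyperplane.

**Remark.** If $w_0\ge1/2$, the absolute row sums of $I-S$ are at most one, so the weights are boostable in every dimension. Such weights violate (2.1). They include the 2-nearest neighbor smoother, which shows that a singular value of $I-S$ above one does not by itself imply divergence. All our negative results concern eigenvalues.

## 3. Boosting classical weights

A large cluster of design points uses up the ranks of a nearby point and hides whatever lies farther away. Two such clusters can therefore truncate any weight profile. This reproduces the three-point pattern that Cornillon et al. (2008, Proposition 3.3) used for the uniform kernel.

**Proposition 3.1.** *Let $b\ge1$ and $M\ge3b$ be integers with $2M+3b\le n$. On some design in $\mathbb R$, the matrix $S$ has a negative eigenvalue*
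$$\lambda\le G(b)-\frac{G(3b)-G(b)-2bw_M}{\sqrt2}$$
*whenever the right-hand side is negative.*

**Corollary 3.2.** *Suppose that $w_r=0$ for $r\ge K$ and that $n\ge9K$. If the weights are boostable in dimension one, then $G(3b)\le(1+\sqrt2)G(b)$ for all $b\geq 1$. In particular, $w_0\ge0.4\,K^{-0.803}$.*

The usual weights have $w_0$ of order $1/K$, which is too small. Their failure also occurs under random sampling. We say that a sequence of weights has *profile* $W$ if, for some $K_n\to\infty$ with $K_n/n\to0$,
$$G(\lfloor uK_n\rfloor)\to\int_0^uW\qquad\text{for all }u>0,$$
where $W$ is a bounded nonincreasing probability density on $(0,\infty)$. This covers triangular and Gaussian weights, the asymptotically geometric weights of the bagged nearest neighbor rule, and the optimal weights of Samworth (2012).

**Theorem 3.3.** *There is a bounded density on $[0,1]$ with the following property. For every profile $W$ there is $c_W>0$ such that, for every sequence of weights with that profile and an independent sample from this density, $S$ has a real eigenvalue below $-c_W$ with probability tending to one.*

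## 4. Weight engineering on the line

Corollary 3.2 says that boostable weights must accumulate slowly with the rank. On the line, a condition of the same kind is sufficient. Consider
$$P(u)/u^{\gamma}\ \text{ is nonincreasing in }u=1,2,\dots \tag{4.1}$$
This condition forces $\pi_1>0$.

**Theorem 4.1.** *Suppose that (4.1) holds with $0<\gamma\le1/7$. On every design in $\mathbb R$, the spectral radius of $I-S$ is at most $1-\pi_1/50$. Hence $\widehat m_k\to Y$ for every $\mu\in(0,1]$.*

**Example with power weights.** For $K\le n$, take
$$S=K^{-\gamma}\sum_{j=1}^K\big(j^\gamma-(j-1)^\gamma\big)A_j. \tag{4.2}$$
Then $P(u)=\min(1,u/K)^\gamma$, so (4.1) holds. Moreover,
$$w_0\le K^{-\gamma}\Big(1+\int_1^\infty\gamma u^{\gamma-2}\,du\Big)=\frac{K^{-\gamma}}{1-\gamma}.$$
These weights satisfy (2.1) whenever $K\to\infty$ and $K/n\to0$.

The convergence theorem of Cornillon et al. (2008, Theorem 2.3) assumes that all singular values of $I-S$ are below one. A smaller exponent secures this stronger property.

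**Theorem 4.2.** *There is an absolute constant $\gamma_0\in(0,1/7]$ such that, if (4.1) holds with $0<\gamma\le\gamma_0$, then on every design in $\mathbb R$ the Euclidean operator norm satisfies*
$$\|I-S\|^2\le1-\pi_1/4.$$

Every bias correction then decreases the norm of the bias. One can also follow the strategy of Cornillon et al. (2008), which starts from an oversmoothing pilot and tunes only the number of iterations.

**Proposition 4.3.** *Take (4.2) with $K=n$ and $0<\gamma\le\gamma_0$, and let $\mu=1$. Suppose that $|m|\le1$ and that $m$ has total variation at most one. On every fixed design in $\mathbb R$, for an absolute constant $C$,*
$$\frac1n\,\mathbb E\|\widehat m_k-m\|^2\le C\big(k^{-1/2}+\sigma^2k^2n^{-\gamma}\big).$$

This pilot violates (2.1), yet stopping at $k\asymp n^{2\gamma/5}$ gives a polynomial rate of convergence.

## 5. Multivariate covariates

Positive definite kernels exist in every dimension. The weights of Section 4 have no such extension.

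**Theorem 5.1.** *There is an absolute constant $c>0$ such that, for all weights with*
$$w_0\le c\qquad\text{and}\qquad\sum_{r\ge cn}w_r\le c,$$
*there is a design of $n$ points in $\mathbb R^2$ on which $S$ has a real eigenvalue below $-c$.*

A planar design embeds in $\mathbb R^d$ for every $d\ge2$. Theorems 4.1 and 5.1, together with (4.2), therefore answer our question.

**Corollary 5.2.** *A sequence of nonincreasing weights that is universally consistent, and boostable in dimension $d$ for all large $n$, exists if and only if $d=1$.*

**Remark 1.** Proposition 3.1 handles weights concentrated on a single scale of ranks. The difficulty lies with weights spread over many scales, where the fine scales offset any instability created at one coarse scale. Our design makes many scales act together. It consists of nested pairs of points on opposite sides of the origin, along three directions. Differences within pairs are amplified exponentially from the inside out, and one outer pair of clusters feeds the result back.

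**Remark 2.** The sensitivity of a triangular matrix to a small feedback entry is familiar from the theory of pseudospectra (Trefethen and Embree, 2005). We find the directions by averaging a determinant over random signs, in the spirit of Godsil and Gutman (1981). Here the signs are dependent, because they must be realized in the plane.

For fixed weights, bad configurations cannot be avoided by sampling at random.

**Proposition 5.3.** *Fix weights with $w_r=0$ for $r\ge K$, and let $\lambda$ be an eigenvalue of $S$ on some design of at least $K$ points in $\mathbb R^d$. Let $X_1,\dots,X_n$ be independent, with a common density bounded above and away from zero on some cube. Then $\lambda$ is an eigenvalue of their smoothing matrix with probability tending to one.*

In particular, if $d\ge2$ and $w_0\le c$, then with probability tending to one Boosting diverges for almost every $Y$.

## 6. Discussion

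For kernel smoothers, stability under Boosting is a condition on the Fourier transform of the kernel. For nearest neighbor smoothers on the line, it is governed by the growth of the cumulative weight. In higher dimensions it is incompatible with consistency, so a remedy must leave the class of nonincreasing rank weights. The substitution of $SS^t$ for $S$ proposed by Cornillon et al. (2008) is one way of doing so.

Some quantitative questions remain. On the line, the smallest self weight of a boostable rule with $K$ neighbors lies between constant multiples of $K^{-0.803}$ and $K^{-1/7}$, and we have not determined the exponent. Our stable weights have a larger variance than the $K$-nearest neighbor smoother. Matching its order within the family (4.2) would require $\gamma>1/2$.

The constant in Theorem 5.1 is small and has not been optimized, and the sample sizes needed in Proposition 5.3 can be enormous. We do not treat signed or nonmonotone weights, or a growing number of neighbors under the uniform density.

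## Appendix

We build designs from *sites* $z_1,\dots,z_q$ without ties, with sizes $n_1,\dots,n_q$ of total $n'\le n$. Let $N_{ab}$ be the total size of the sites closer to $z_a$ than $z_b$ is. The *site matrix* is
$$\Sigma_{ab}=G(N_{ab}+n_b)-G(N_{ab}).$$

**Lemma A.1.** *Suppose that a design contains a group of $n'$ points, divided into clusters of sizes $n_a$, such that:*

1. *each point of cluster $a$ ranks the group first, cluster by cluster, in the order in which $z_a$ ranks the sites;*
2. *all points of the group rank the remaining points in the same order.*

*Then every negative eigenvalue of $\Sigma$ is an eigenvalue of $S$. Such a design exists in the space containing the sites.*

**Proof.** Let $S'$ be the block of $S$ indexed by the group. By the first condition, $S'$ preserves the vectors that are constant on clusters, and acts on them as $\Sigma$. Its row sums equal $G(n')>0$, so its negative eigenvalues survive on the quotient by the constants.

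By the second condition, points outside the group contribute a constant to $Sf$ on the group. Restriction to the group, modulo constants, is therefore a surjection that intertwines $S$ and $S'$. This proves the first claim.

For existence, replace each site by a sufficiently small cluster. Add the other points one at a time, each very far from all previous ones, and perturb slightly to remove ties. ∎

**Proof of Proposition 3.1.** Take the sites $-20,-8,1,8,20$, with sizes $M,b,b,b,M$. For $j=1,2,3$, put
$$q_j=G(jb)-G((j-1)b),\qquad t_j=G(M+jb)-G(M+(j-1)b).$$
Then $t_j\le bw_M\le q_3\le q_2$.

Each of the sites $\pm8$ ranks itself first, then the middle site, the nearer end, the other site among $\pm8$, and the farther end. The middle site ranks $8$ and $-8$ before both ends. Hence $\Sigma$ preserves vectors of the form $(z,y,x,y,z)$, and it acts on $(x-z,y-z)$ by
$$\begin{pmatrix}q_1-t_2&q_2+q_3-t_1-t_3\\ q_2-t_2&q_1-t_1\end{pmatrix}.$$
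The diagonal entries are at most $q_1$. The off-diagonal entries are nonnegative, with product at least $(q_2+q_3-2bw_M)^2/2$. The smaller eigenvalue is thus real and at most $q_1-(q_2+q_3-2bw_M)/\sqrt2$. Apply Lemma A.1. ∎

**Proof of Corollary 3.2.** For $b\le K$, use Proposition 3.1 with $M=3K$. For $b>K$ the inequality is trivial. Iterating it gives $1\le(1+\sqrt2)^{\lceil\log_3K\rceil}w_0$, and $\log_3(1+\sqrt2)<0.803$. ∎

**Proof of Theorem 3.3.** For $l\ge1$, put $s_l=4^{-l}/1000$. Group $l$ consists of five intervals of radius $s_l/10$, centered at $4^{-l}+s_lz$ for $z=-20,-8,1,8,20$. Give them the masses $a10^{-l}(l,1,1,1,l)$, spread uniformly, where $a$ is a normalizing constant. This defines a bounded density.

Every point of group $l$ ranks its own group first, then all points to the left of the group, then all points to its right. Within the group it ranks the intervals as in the preceding proof. So Lemma A.1 applies whenever all five intervals are occupied.

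Let $W_0=W(0+)$, and choose $\epsilon>0$ with $W(3\epsilon)\ge0.9W_0$. Choose $l=l_n\to\infty$ such that $na10^{-l}/K_n\in[\epsilon/10,\epsilon]$. It suffices to argue along subsequences on which this ratio has a limit $u$.

After division by $K_n$, the three inner counts tend to $u$ in probability and the two end counts tend to infinity. The end rows of $\Sigma$ therefore tend to the corresponding rows of the identity. Its inner block tends to
$$\begin{pmatrix}q_1&q_2&0\\ q_3&q_1&q_2\\0&q_2&q_1\end{pmatrix},\qquad q_j=\int_{(j-1)u}^{ju}W.$$
The limit of $\Sigma$ thus has the simple eigenvalue
$$q_1-\sqrt{q_2(q_2+q_3)}\le(1-0.9\sqrt2)\,uW_0\le-\epsilon W_0/40.$$
A simple real eigenvalue moves continuously and stays real under small real perturbations. Take $c_W=\epsilon W_0/50$. ∎

**Lemma A.2.** *Under (4.1), for every integer $h\ge1$ and every $a>\gamma$,*
$$\sum_{j\le h}\pi_j\Big(\frac{j-1}h\Big)^a\le\frac{\gamma}{a+\gamma}P(h),\qquad \sum_{j>h}\pi_j\Big(\frac hj\Big)^a\le\frac{\gamma}{a-\gamma}P(h).$$

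**Proof.** We have $P(j)\ge P(h)(j/h)^\gamma$ for $j\le h$, and the reverse inequality for $j\ge h$. Summation by parts shows that neither sum decreases when $P(j)$ is replaced by $P(h)(j/h)^\gamma$. After this replacement,
$$\pi_j=P(h)h^{-\gamma}\int_{j-1}^j\gamma u^{\gamma-1}\,du.$$
Use $j-1\le u\le j$ and integrate. ∎

**Proof of Theorem 4.1.** Order the design, and call $(X_t,X_{t+1})$ gap $t$. Write $\nabla f(t)=f_{t+1}-f_t$.

The $j$ nearest neighbors of a point $x$ form a window $\{a,\dots,a+j-1\}$. As $x$ increases, the window moves one step to the right when $x$ crosses $(X_a+X_{a+j})/2$. For an interval of gaps $J=\{a,\dots,a+j-1\}\subset\{1,\dots,n-1\}$, let $\tau(J)\in J$ be the gap containing this midpoint. Then
$$\nabla(A_jf)(i)=\frac1j\sum_{|J|=j,\ \tau(J)=i}\ \sum_{t\in J}\nabla f(t). \tag{A.1}$$

For any other finite interval $J\subset\mathbb Z$, choose $\tau(J)\in J\setminus\{1,\dots,n-1\}$. On functions $\phi:\mathbb Z\to\mathbb C$ that vanish outside $\{1,\dots,n-1\}$, define
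$$Q_j\phi(t)=\frac1j\sum_{|J|=j,\ J\ni t}\phi(\tau(J)),\qquad Q=\sum_j\pi_jQ_j.$$
These operators preserve that space, and (A.1) says that $\nabla S=Q^t\nabla$. Since $I-S$ annihilates constants, it has the same spectral radius as $I-Q$.

Put $\beta=1/2-\gamma$, and use the norm
$$[\phi]=\sup_{t\ne t'}\frac{|\phi(t)-\phi(t')|}{|t-t'|^\beta}.$$
Suppose that $[\phi]\le1$, and fix $t\in\mathbb Z$ and $h\ge1$.

For $j\le h$ we use the bound $|Q_j\phi-\phi|\le(j-1)^\beta$, which holds because $\tau(J)\in J$.

For $j>h$, exactly $h$ intervals $J$ of length $j$ contain $t$ but not $t+h$. Their translates $J+j$ are the intervals that contain $t+h$ but not $t$. Since $|\tau(J+j)-\tau(J)|\le2j$,
$$|Q_j\phi(t+h)-Q_j\phi(t)|\le\frac hj(2j)^\beta .$$

Let $\psi=(I-Q)\phi$, and write
$$\psi=(1-P(h))\phi+\sum_{j\le h}\pi_j(\phi-Q_j\phi)-\sum_{j>h}\pi_jQ_j\phi.$$
Lemma A.2, with $a=\beta$ and $a=1-\beta$, gives
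$$\frac{|\psi(t+h)-\psi(t)|}{h^\beta}\le1-P(h)+\Big(\frac{2\gamma}{\beta+\gamma}+\frac{2^\beta\gamma}{1-\beta-\gamma}\Big)P(h).$$
The expression in parentheses is at most $(4+2\sqrt2)/7<49/50$. Since $P(h)\ge\pi_1$, we obtain $[\psi]\le1-\pi_1/50$. The claim for $\mu<1$ follows from $I-\mu S=(1-\mu)I+\mu(I-S)$. ∎

**Proof of Theorem 4.2.** We compare window averages with a dyadic martingale, a standard device in harmonic analysis (see Jones, Kaufman, Rosenblatt and Wierdl, 1998). Below, $C$ denotes absolute constants and $\gamma\le1/7$.

Order the design and put $L=\lfloor\log_2n\rfloor$. For $0\le l\le L$, cut $\{1,\dots,n\}$ after each positive multiple of $2^l$ that is at most $n-2^l$. The resulting partitions are nested, and their cells have lengths in $[2^l,2^{l+1})$. Let $E_l$ average over these cells, and set $E_{L+1}=0$. The vectors $f_l=(E_l-E_{l+1})f$ are orthogonal and sum to $f$. Define
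$$\mathcal E(f)=\sum_lP(2^l)\|f_l\|^2.$$

Fix $2\le j\le n$, and write $A=A_j$ and $\ell=\lfloor\log_2j\rfloor$. Because the windows move monotonically, each row and each column of $A$ is $1/j$ times the indicator of an interval at distance less than $j$ from the diagonal. In particular, $\|A\|\le\sqrt2$.

Suppose that $l<\ell$. Then $f_l$ sums to zero on every cell of level $l+1$, so only two incomplete cells contribute to its sum over an interval. By Cauchy–Schwarz,
$$(Af_l)_i^2\le j^{-2}\,2^{l+3}\sum_{|i'-i|<j}f_l(i')^2,$$
and the same holds for $A^t$. Summing over $i$ gives
$$\|Af_l\|+\|A^tf_l\|\le C2^{-(\ell-l)/2}\|f_l\|. \tag{A.2}$$

Suppose next that $l>\ell$. A window then meets at most two cells of level $l$. The entry $(Af_l-f_l)_i$ vanishes unless the window straddles a cut, and in that case it is bounded by the jump of $f_l$ there. Each cut affects at most $2j$ indices, and the squared jumps sum to at most $4\cdot2^{-l}\|f_l\|^2$. Hence
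$$\|Af_l-f_l\|\le C2^{-(l-\ell)/2}\|f_l\|. \tag{A.3}$$
This also holds for $l=\ell$, since $\|A\|\le\sqrt2$.

Put $g=E_\ell f$, $h=f-g$ and $\Gamma_j=\sum_l2^{-|l-\ell|/4}\|f_l\|$. By (A.2) and (A.3), each of $\|Ag-g\|$, $\|Ah\|$ and $\|A^th\|$ is at most $C\Gamma_j$. For $l,l'<\ell$, inequality (A.2) gives two bounds on $\langle f_l,Af_{l'}\rangle$. Taking their geometric mean and summing yields $|\langle h,Ah\rangle|\le C\Gamma_j^2$.

Now expand $f-Af=h+(g-Ag-Ah)$ and use $\langle h,g\rangle=0$:
$$\|f-A_jf\|^2\le\|h\|^2+C\Gamma_j\|g\|+C\Gamma_j^2\le\|f\|^2-\tfrac12\|g\|^2+C\Gamma_j^2.$$
We also have $\|A_jf\|^2\le2\|g\|^2+C\Gamma_j^2$. Both bounds hold for $j=1$, with $g=f$ and $\Gamma_1=0$.

We average these bounds with respect to $\pi$. The average of $\|g\|^2$ is $\sum_lP(2^{l+1}-1)\|f_l\|^2$, which lies between $\mathcal E(f)$ and $2\mathcal E(f)$. By Cauchy–Schwarz, $\Gamma_j^2\le C\sum_l2^{-|l-\ell|/4}\|f_l\|^2$. Lemma A.2 with $a=1/4$, applied at each scale $2^l$, then gives $\sum_j\pi_j\Gamma_j^2\le C\gamma\,\mathcal E(f)$. For $\gamma$ below an absolute constant, Jensen's inequality yields
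$$\|f-Sf\|^2\le\|f\|^2-\tfrac14\mathcal E(f),\qquad\|Sf\|^2\le C\mathcal E(f). \tag{A.4}$$
Since $\mathcal E(f)\ge\pi_1\|f\|^2$, the theorem follows. ∎

**Proof of Proposition 4.3.** Keep the preceding notation, and put $R=I-S$. The assumptions on $m$ give $\|m_l\|^2\le2^{l+2}$. Therefore
$$\mathcal E^*:=\sum_l\|m_l\|^2/P(2^l)\le Cn.$$
By (A.4), $\langle f,Sf\rangle\ge\mathcal E(f)/8$ for every $f$. So we may put $\eta=k^{-1/2}$ and $v=(S+\eta I)^{-1}m$. Then
$$\eta\|v\|^2+\mathcal E(v)/8\le\langle v,m\rangle\le\mathcal E(v)/8+2\mathcal E^*,$$
and hence $\eta\|v\|^2\le Cn$.

The matrix $R$ is a contraction that commutes with $S$. Telescoping (A.4) gives
$$k\|R^kSv\|^2\le\sum_{i<k}\|SR^iv\|^2\le C\sum_{i<k}\mathcal E(R^iv)\le C\|v\|^2.$$
The squared bias thus satisfies $\|R^km\|^2\le C\eta^2\|v\|^2\le Cnk^{-1/2}$.

Finally, $I-R^k=\sum_{i<k}R^iS$ has squared Frobenius norm at most $k^2n\sum_rw_r^2\le k^2nw_0\le2k^2n^{1-\gamma}$. This bounds the variance. ∎

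**Proof of Theorem 5.1.** Put $c_0=10^{-3}$. Throughout, $c$ is a sufficiently small absolute constant.

We have $1/n\le w_0\le c$ and $\sum_{r\ge u}w_r=\sum_j\pi_j(1-u/j)_+$. Taking $u=\lceil cn\rceil\le2cn$ gives
$$\sum_{j\ge4cn}\pi_j\le2c.$$
Let $U_0$ be the least integer with $P(U_0)\ge c_0$. Since $w_0\ge c_0/U_0$,
$$c_0/c\le U_0\le4cn. \tag{A.5}$$

*Step 1: weights on a single scale.* Suppose that $P(4U_0)\ge1/2$. Put
$$b=\lfloor U_0/3\rfloor\ge U_0/4,\qquad M=1000b,\qquad s=\sum_{j\ge U_0}\pi_j/j.$$
Then $bs\ge(1/2-c_0)/16>0.031$. We also have
$$G(b)\le c_0+bs,\qquad G(3b)-G(b)\ge2bs,\qquad bw_M\le b/M=10^{-3}.$$
By (A.5), $2M+3b\le n$. Proposition 3.1 gives an eigenvalue of at most
$$c_0+\sqrt2\cdot10^{-3}-(\sqrt2-1)bs<-0.01.$$
From now on we assume that $P(4U_0)<1/2$.

*Step 2: choice of the sizes.* The set $\{j:4U_0<j<4cn\}$ has $\pi$-mass at least $1/4$. It is covered by the intervals $(aV,(a+1)V]$, where $a\in\{4,5,6,7\}$, $V=\Lambda U_0<cn$ and $\Lambda\in\{1,2,4,\dots\}$. Since $4\sum_\Lambda(32\Lambda)^{-1}\le1/4$, one of these intervals has mass
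$$p\ge\frac1{32\Lambda}.$$
Fix this interval. Put $N=\lfloor\sqrt c\,V/2\rfloor$, so that $\sqrt c\,V/4\le N\le V/4$ by (A.5).

The range $(V,2V]$ contains at least $V/(4N)$ disjoint intervals $(U,U+2N]$. The total decrease of $w$ over this range is at most $w_V\le1/V$. So we can choose $U$ with $V\le U\le2V-2N$ such that
$$\eta:=w_U-w_{U+2N}\le4N/V^2,\qquad\text{and hence}\qquad N\eta\le c. \tag{A.6}$$
Finally, put $M=aV-N$. The total $U+2N+2M$ is at most $16V\le n$.

*Step 3: the design.* Take three unit vectors of the plane at mutual angles $2\pi/3$. Choose $\theta_1,\dots,\theta_N,\theta_*$ among them, and let $\sigma_{ij}$ be the sign of $\langle\theta_i,\theta_j\rangle$. The sites are:

- a core of size $U$, at $\theta_*$;
- single points $z_i^+=100^i\theta_i$ and $z_i^-=-2\cdot100^i\theta_i$, for $1\le i\le N$;
- two outer sites of size $M$, at $z_*^\pm=\pm100^{N+1}\theta_*$.

Consider a noncore site $\rho e$, where $|e|=1$. It ranks the sites $z$ of earlier levels in decreasing order of $\langle e,z\rangle-|z|^2/(2\rho)$. For $z=z_j^\pm$, this quantity has the sign of $\langle e,z\rangle$, and its absolute value lies between $0.49\cdot100^j$ and $2.02\cdot100^j$. For the core, its absolute value is at most $1.01$.

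The point $z_i^\pm$ therefore ranks the sites in the following order:

1. itself;
2. the near member of each earlier pair, for $j=i-1,\dots,1$;
3. the core;
4. the far member of each pair, for $j=1,\dots,i$;
5. the points $z_{i+1}^+,z_{i+1}^-,\dots,z_N^+,z_N^-$;
6. the two outer sites.

Seen from $z_i^+$, the near member of an earlier pair $j$ has sign $\sigma_{ij}$, and the nearer outer site has sign $\sigma_{i*}$. Both signs are reversed for $z_i^-$.

An outer site ranks itself first. It then ranks the near members for $j=N,\dots,1$, the core, the far members for $j=1,\dots,N$, and the other outer site. The core ranks itself, then $z_1^+,z_1^-,\dots,z_N^+,z_N^-,z_*^+,z_*^-$. There are no ties.

For a function $f$ on the sites, put $g_i=f(z_i^+)-f(z_i^-)$ for $i\in\{1,\dots,N,*\}$. Subtract the rows of $\Sigma$ belonging to $z_i^+$ and $z_i^-$. The core and the points in item 5 cancel. The differences of $\Sigma f$ are therefore $Tg$, where $T_{ij}=0$ for $i<j\le N$ and
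$$T_{ij}=\sigma_{ij}B_{ij}\ \ (j\le i\le N),\qquad T_{i*}=\sigma_{i*}\delta,\qquad T_{*j}=\sigma_{*j}v_j,\qquad T_{**}\le1.$$
The coefficients are
$$B_{ij}=w_{i-j}-w_{U+i+j-1},\qquad v_j=w_{aV-j}-w_{aV+U+j-1},$$
$$\delta=\sum_{r=0}^{M-1}\big(w_{U+2N+r}-w_{U+2N+M+r}\big).$$
They are nonnegative and, like $T_{**}$, do not depend on the directions.

Each $v_j$, and each of the first $2V$ terms of $\delta$, is at least $w_{aV}-w_{(a+1)V}\ge p/(8V)$. Thus
$$\frac p{8V}\le v_j\le\frac1V,\qquad\frac p4\le\delta\le1. \tag{A.7}$$

The map $f\mapsto g$ is onto, so every eigenvalue of $T$ is an eigenvalue of $\Sigma$. If $\det(cI+T)<0$, then $T$ has a real eigenvalue below $-c$. By Lemma A.1, it suffices to find directions for which this determinant is negative.

*Step 4: averaging over the directions.* Let $D$ be the diagonal matrix with entries $D_i=c+B_{ii}\in[c,2c]$. Let $H$ be the strictly lower triangular part of $B$, and let $H^\sigma$ have entries $\sigma_{ij}H_{ij}$. Then $\det(cI+T)=Z\det D$, where
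$$Z=c+T_{**}-\delta\sum_{i,j}v_i\,\sigma_{*i}\,[(D+H^\sigma)^{-1}]_{ij}\,\sigma_{j*}.$$

Expand the inverse as a finite sum over paths $i=i_0>i_1>\dots>i_q=j$. The signs attached to such a path are those around the cycle $*,i_0,\dots,i_q,*$, which has $q+2$ distinct vertices.

Now choose the directions independently and uniformly. The expected product of the signs is the trace of the $(q+2)$th power of
$$\frac13\begin{pmatrix}1&-1&-1\\-1&1&-1\\-1&-1&1\end{pmatrix}.$$
This trace equals $2(2/3)^{q+2}+(-1/3)^{q+2}$. Summing over the paths again, we obtain
$$\mathbb EZ=c+T_{**}-\delta\Big(\frac19\,v^tx+\frac89\,v^ty\Big), \tag{A.8}$$
where
$$x=(D-\tfrac13H)^{-1}\mathbf 1,\qquad y=(D+\tfrac23H)^{-1}\mathbf 1.$$

*Step 5: the vector $y$ is bounded.* Subtracting two consecutive equations for $y$ gives, for $i\ge2$,
$$D_iy_i=\big(c+\tfrac13B_{i-1,i-1}\big)y_{i-1}+\tfrac23\sum_{j<i}(B_{i-1,j}-B_{ij})\,y_j.$$
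Put $\Delta=w_0-w_U$. Every diagonal entry of $B$ lies in $[\Delta,\Delta+\eta]$. By monotonicity of $w$ and telescoping,
$$\sum_{j<i}|B_{i-1,j}-B_{ij}|\le(w_0-w_{i-1})+(w_{U+i-1}-w_{U+2i-2})\le\Delta+\eta.$$
It follows that $D_i|y_i|\le(D_i+\eta)\max_{j<i}|y_j|$. Since $0<y_1\le1/c$, the bound (A.6) yields
$$|y_i|\le c^{-1}(1+\eta/c)^N\le3/c. \tag{A.9}$$

*Step 6: the vector $x$ grows exponentially.* We have
$$D_ix_i=1+\tfrac13\sum_{j<i}B_{ij}x_j,$$
so $x_i\ge1/(2c)$ for all $i$. Put $t=\lceil13cU_0/c_0\rceil$. By (A.5), $t\le14cU_0/c_0<U_0$. Moreover,
$$\sum_{r=0}^t(w_r-w_{U_0})=\sum_{j\le U_0}\pi_j\frac{\min(t+1,j)}j\ge\frac{c_0t}{U_0}\ge13c.$$
The term $r=0$ is at most $c$, and $B_{ij}\ge w_{i-j}-w_{U_0}$. For $i>t$ we therefore have $\sum_{j=i-t}^{i-1}B_{ij}\ge12c$, which gives
$$x_i\ge2\min_{i-t\le j<i}x_j.$$
By induction,
$$x_i\ge\frac{2^{\lceil i/t\rceil-1}}{2c}\ge\frac{2^{i/t}}{4c}. \tag{A.10}$$

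*Step 7: conclusion.* Insert (A.7), (A.9) and (A.10) into (A.8), keeping only the indices $i\ge N/2$ in $v^tx$. Since $N/(Vc)\ge1$ and $c+T_{**}\le2$,
$$\mathbb EZ\le\frac N{Vc}\Big(5-\frac{p^2}{2304}\,2^{N/(2t)}\Big).$$
Here
$$p\ge\frac1{32\Lambda},\qquad\frac N{2t}\ge\frac{c_0\Lambda}{112\sqrt c}.$$
As $c\to0$, the quantity $\Lambda^{-2}\,2^{c_0\Lambda/(112\sqrt c)}$ tends to infinity uniformly in $\Lambda\ge1$. So $\mathbb EZ<0$ for a small enough absolute constant $c$. Some choice of directions then has $Z<0$, and hence $\det(cI+T)<0$. ∎

**Proof of Proposition 5.3.** Let the given design have $n_1\ge K$ points. Rescale it into the ball of radius $1/10$ at the center of the unit cube. Surround its points by disjoint balls of radius at most $1/100$, so small that moving the points within these balls changes no rank.

Divide the cube on which the density is controlled into congruent cells, whose number is of order $n$. Call a cell *good* if it contains exactly $n_1$ sample points, one in each of the rescaled balls. Each cell and each ball has probability of order $1/n$. The probability that a given cell is good is therefore bounded away from zero, and the expected number of good cells is of order $n$.

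Moving one sample point changes the number of good cells by at most two. Its variance is thus $O(n)$ by the Efron–Stein inequality, and a good cell exists with probability tending to one.

The points of a good cell rank one another before all other points. Since $n_1\ge K$, their rows of $S$ vanish outside the cell. Hence $S$ is block triangular, and one diagonal block is the smoothing matrix of the given design. ∎
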